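# On the cost of difference quotients in Newton-PCG methods with one outlying eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract** The Newton-PCG algorithm of Deng, Zhang and Zhong replaces Hessian-vector products by difference quotients, and they show that this is harmless for a nearly exact preconditioner. We show how far that conclusion extends. Let the eigenvalues of the preconditioned Hessian lie in $[1,2]$, except for one in $[1,\kappa]$. With exact products, $O(\ln(1/\varepsilon))$ subiterations reduce the residual by a factor $\varepsilon$ in the energy norm, for every $\kappa$. Let $\eta$ bound the relative error of the quotients, put $K=\eta\kappa$, and let $\eta\sqrt\kappa$ and $\varepsilon$ be small. We prove that the worst-case count for the updated residual becomes of order $\ln(1/\varepsilon)+(K/\varepsilon)^2e^{\Theta(K)}$, until it saturates at $\kappa$ up to logarithmic factors. The exponential term is attained by a cubic in three variables. The Fletcher–Reeves coefficient reduces the growth in $K$ to at most linear when $\eta\sqrt\kappa\ln(1/\varepsilon)$ is small, and restarting every two subiterations removes it.

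**Keywords:** unconstrained optimization, Newton-PCG method, difference quotient, outlying eigenvalue, lower bound.

## 1 Introduction

Newton-PCG methods for the smooth problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

solve the Newton equation approximately by preconditioned conjugate gradients (PCG). The products with the Hessian are often replaced by difference quotients of the gradient with a step $h$ (see refs. [1–3]).

Deng, Zhang and Zhong [4] proved that such a method is asymptotically more efficient than Newton's method by a factor of at least about $\ln n/\ln2$. The step that justifies the quotients is the Proposition in the proof of their Lemma 3.2. It says that their inner iteration, Algorithm PCG$_d$, attains the required order of the residual when $h$ is suitably small, and $h\le\|\nabla f(x)\|$ suffices in their concrete algorithm. Their preconditioner is an earlier Hessian, so all eigenvalues of the preconditioned Hessian tend to 1.

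With exact products PCG needs much less than this. An outlying large eigenvalue costs a bounded number of extra steps, whatever its size [5]. We therefore ask whether the conclusion of ref. [4] survives when the preconditioner is poor in just one direction.

Let the outlier be at most $\kappa$. Let $\eta$, which is proportional to $h$, bound the relative error of the quotients. Write $K=\eta\kappa$ and $\ell=\ln(1/\varepsilon)$. For small $\eta\sqrt\kappa$ and $\varepsilon$, we prove that the worst-case number $N$ of subiterations (Definition 2.1) satisfies

$$c\Big[\ell+\min\Big\{\frac{\kappa}{1+K},\frac{K^2e^{cK}}{\varepsilon^2}\Big\}\Big]\le N\le\gamma\Big[\ell+\min\Big\{\kappa\ell,\frac{K^2e^{\gamma K}}{\varepsilon^2}\Big\}\Big], \tag{1.2}$$

where $c,\gamma>0$ are absolute constants. For large $\kappa$, the example behind the lower bound has two consequences. It has three variables, so exact PCG ends within three steps.

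(1) With $h$ of order $\ln\kappa/\kappa$, PCG$_d$ needs $c\kappa/\ln\kappa$ subiterations to reduce the residual by a fixed factor. This is far above the classical bound $O(\sqrt\kappa)$.

(2) With the step $h=\|\nabla f(x)\|$ and the tolerance $\|\nabla f(x)\|^2$ used in ref. [4], it can need $c\kappa$ subiterations arbitrarily near the solution.

Earlier work falls into three groups.

(1) Inexact Krylov theory [6, 7] bounds the gap between the true and the updated residuals. Our error model is that of ref. [7].

(2) Finite-precision theory [8–10] bounds the delay of standard CG for sufficiently small perturbations, and Notay [9] treats large isolated eigenvalues. The lower bound in ref. [10] limits what Greenbaum's estimate [8] can certify, rather than the algorithm itself. An analysis of the Lanczos process under general inexact products is posed as Problem 2.18 in ref. [11].

(3) Crowder and Wolfe [12] and Powell [13] showed that a wrong initial direction destroys finite termination. Das Gupta et al. [14] gave general strongly convex examples on which nonlinear CG is no better than steepest descent.

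In our example the initial direction is correct and the function is almost quadratic on the sampled ball. The algorithm itself accumulates the small errors into a wrong direction. We know of no earlier result giving an exponential dependence on $\eta\kappa$, or two-sided bounds such as (1.2).

Section 2 states the algorithm and its basic identities. Section 3 proves the upper bound, and Section 4 constructs the example. Section 5 compares PCG$_d$ with two modifications, and Section 6 concludes.

## 2 The algorithm model

The following is the inner iteration of ref. [4], without its termination test.

**Algorithm PCG$_d(C,x,h)$**

Step 0. Set $s_0=0$, $r_0=\nabla f(x)$ and $k=0$.

Step 1. If $r_k=0$, stop. Set $z_k=Cr_k$. If $k=0$, set $q_0=-z_0$. Otherwise set $q_k=-z_k+\beta_kq_{k-1}$, where

$$\beta_k=z_k^Tw_{k-1}/q_{k-1}^Tw_{k-1}. \tag{2.1}$$

Step 2. Set

$$w_k=\frac{\nabla f(x+hq_k/\|q_k\|)-\nabla f(x)}{h}\|q_k\|,\qquad \lambda_k=\frac{z_k^Tr_k}{q_k^Tw_k}.$$

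Step 3. Set $s_{k+1}=s_k+\lambda_kq_k$ and $r_{k+1}=r_k+\lambda_kw_k$. Increase $k$ by 1 and go to Step 1. □

**Assumption 1.** $A=\nabla^2f(x)$ is positive definite, $\nabla^2f$ is $L$-Lipschitz on the ball of radius $h$ about $x$, and $Lh\le2\eta\lambda_{\min}(A)$.

**Assumption 2.** $C$ is symmetric positive definite. The eigenvalues of $CA$ lie in $[1,\kappa]$, and at most one of them exceeds 2.

**Definition 2.1.** $N(\kappa,\eta,\varepsilon)$ is the supremum, over all $n,f,x,C,h$ satisfying Assumptions 1 and 2, of the first $k$ with $\|r_k\|_{A^{-1}}\le\varepsilon\|r_0\|_{A^{-1}}$.

Throughout, $0<\varepsilon\le1/2$. The letters $c$ and $\gamma$ denote small and large absolute constants, which may change between statements. The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants.

Taylor's formula gives $\|w_k-Aq_k\|_{A^{-1}}\le\eta\|q_k\|_A$. Multiply $q_k,s_k$ by $A^{1/2}$ and $r_k,w_k$ by $A^{-1/2}$, and replace $C$ by $A^{1/2}CA^{1/2}$. Then $A=I$, and we write $|\cdot|$ and $u\cdot v$ for the Euclidean norm and inner product.

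All our upper bounds increase with $\kappa$, so in proving them we may take $\kappa$ to be the largest eigenvalue. After a rotation,

$$C=\operatorname{diag}(D,\kappa),\qquad I\preceq D\preceq2I.$$

Put $b_k=1/(r_k\cdot Cr_k)$, $u_k=-b_kq_k$, $\hat w_k=-b_kw_k$ and $\theta_k=\beta_kb_k/b_{k-1}$. Put also $v_0=0$ and $v_k=\theta_ku_{k-1}$. The algorithm becomes

$$u_k=v_k+b_kCr_k,\qquad r_{k+1}=r_k-\hat w_k/a_k,\qquad s_{k+1}=s_k-u_k/a_k, \tag{2.2}$$

where

$$\hat w_k=u_k+E_k,\qquad |E_k|\le\eta|u_k|,\qquad a_k=u_k\cdot\hat w_k. \tag{2.3}$$

The lemmas below use only (2.2), (2.3) and the choice of $\beta_k$. Separating the last coordinate, write $r_k=(g_k,t_k)$, $u_k=(p_k,y_k)$ and $v_k=(\tilde p_k,\tilde y_k)$. Define

$$F_k=|r_k|^2,\qquad \mu_k=F_{k+1}/F_k,\qquad \rho_k=1/(|u_k|^2F_k),\qquad U_k=u_k\cdot C^{-1}u_k,$$

$$X_k=U_kF_k,\qquad Y_k=u_k\cdot C^{-1}r_k,\qquad W_k=1+2(X_k-Y_k).$$

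Since $C\succeq I$, we have $b_kF_k\le1$, $X_k\rho_k\le1$ and $|Y_k|\le\sqrt{X_k}$. Hence $W_k\asymp1+X_k$. Also $X_0\le1$.

**Lemma 2.2.** Let $\eta\le1/2$. For any coefficients $\beta_k$ we have $u_k\cdot r_k=1$, $u_k\cdot r_{k+1}=v_k\cdot r_k=0$ and $\rho_k\le1$. Moreover, with $\theta=\theta_{k+1}$,

$$r_{k+1}\cdot Cr_k=v_k\cdot\hat w_k/(a_kb_k), \tag{2.4}$$

$$\mu_k=1-\rho_k+O(\eta\sqrt{\rho_k}), \tag{2.5}$$

$$U_{k+1}=\theta^2U_k+b_{k+1},\qquad X_{k+1}\le\theta^2\mu_kX_k+1, \tag{2.6}$$

$$W_{k+1}-W_k=2(\theta-1)\big[(\theta+1)\mu_kX_k+O(\sqrt{\mu_kX_k})\big]+O(\eta\sqrt{\rho_k}\,W_k). \tag{2.7}$$

**Proof.** The inner-product relations follow from (2.2) by induction, and $u_k\cdot r_k=1$ gives $\rho_k\le1$. Substituting $Cr_k=(u_k-v_k)/b_k$ gives (2.4). Expanding $|r_k-\hat w_k/a_k|^2$ with $a_k=(1+O(\eta))|u_k|^2$ gives (2.5). The relation $u_k\cdot r_{k+1}=0$ gives (2.6).

Let $X'=\mu_kX_k$ and $Y'=u_k\cdot C^{-1}r_{k+1}$, so that $|Y'|\le\sqrt{X'}$. Then

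$$X'=X_k-X_k\rho_k+O(\eta\sqrt{\rho_k}X_k),\qquad Y'=Y_k-X_k\rho_k+O(\eta\sqrt{X_k\rho_k}).$$

Furthermore, $X_{k+1}=\theta^2X'+b_{k+1}F_{k+1}$ and $Y_{k+1}=\theta Y'+b_{k+1}F_{k+1}$. Subtraction gives (2.7). □

**Remark.** For exact PCG we have $\theta_k=1$ and $W_k=1$. This is equivalent to the formula of Hestenes and Stiefel [15] for the decrease of the Euclidean error. Our analysis follows the drift of $W_k$.

**Lemma 2.3.** If $|u_j\cdot u_k|<\frac12|u_j||u_k|$, then $|u_i|^2\le8U_i$, that is $\rho_i\ge1/(8X_i)$, for $i=j$ or $i=k$.

**Proof.** If $|p_i|^2<|u_i|^2/4$ for both indices, then $|u_j\cdot u_k|\ge(\frac34-\frac14)|u_j||u_k|$. So one index has $|u_i|^2\le4|p_i|^2\le8U_i$. □

## 3 An efficiency analysis on Algorithm PCG$_d$

In this section $\beta_k$ is given by (2.1), and $\eta\sqrt\kappa\le c$. We write $K=\eta\kappa$ and $\hat K=1+K$.

**Lemma 3.1.** For every $k$,

$$|u_k\cdot v_k|\le\eta|u_k||v_k|,\qquad |u_k|^2+|v_k|^2\le2\kappa b_k, \tag{3.1}$$

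$$\rho_k\ge1/(2\kappa),\qquad \mu_k\le1-\rho_k/2, \tag{3.2}$$

$$\theta_{k+1}-1=-\frac{b_{k+1}\,v_k\cdot\hat w_k}{a_kb_k}, \tag{3.3}$$

$$|\theta_{k+1}-1|\lesssim K\,\frac{b_{k+1}}{|u_k|^2}\cdot\frac{|u_k||v_k|}{|u_k|^2+|v_k|^2}\le\frac{K\rho_k}{\mu_k}. \tag{3.4}$$

Of any two consecutive indices, one satisfies $\rho_j\ge1/(8X_j)$.

**Proof.** Formula (2.1) says that $u_k\cdot\hat w_{k-1}=0$. Thus $|u_k\cdot u_{k-1}|\le\eta|u_k||u_{k-1}|$. This gives the first part of (3.1) and, by Lemma 2.3, the last assertion.

The second part of (3.1) follows from $|u_k-v_k|^2=b_k^2|Cr_k|^2\le\kappa b_k$. It implies $\rho_k\ge1/(2\kappa)$. Then $\eta\sqrt{\rho_k}\le\eta\sqrt{2\kappa}\,\rho_k$, and (2.5) completes (3.2).

Insert $\hat w_k=a_k(r_k-r_{k+1})$ in $u_{k+1}\cdot\hat w_k=0$. We get $\theta_{k+1}=1-b_{k+1}r_{k+1}\cdot Cr_k$, which is (3.3) by (2.4). Finally, (3.4) follows from (3.1) and $|v_k\cdot\hat w_k|\le2\eta|u_k||v_k|$. □

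Thus $X_k$ controls the speed of convergence. When it is large, the iteration has a rigid structure. Define $\psi_k\in[0,\pi/2]$, $\sigma_k$ and $\omega_k\in[0,1]$ by

$$\tan\psi_k=|y_k|/|p_k|,\qquad \sigma_k=\sin\psi_k\cos\psi_k,\qquad \omega_k=b_k\,g_k\cdot Dg_k.$$

The number $\omega_k$ is the share of $r_k\cdot Cr_k$ that belongs to the cluster.

Let $M$ be a sufficiently large absolute constant. We write $a\approx b$ for $a=(1+O(M^{-1/2}))b$. The implied constants in the next lemma do not depend on $M$.

**Lemma 3.2.** Suppose that $X_k\ge M\hat K$. Then the following hold.

(1) $y_k\tilde y_k\approx-|p_k|^2$, $\ \sigma_{k-1}\approx\sigma_k$, and $|g_k|^2\approx F_k$.

(2) $\omega_k\asymp b_kF_k$ and $\omega_k(1-\omega_k)\asymp X_k/(\kappa\sigma_k^2)$. In particular, $\sigma_k^2\gtrsim X_k/\kappa$.

(3) $\psi_k+\psi_{k-1}=\pi/2-\Delta_k+O(\eta)$, where $\Delta_k\asymp\sigma_k\omega_k^2/X_k$.

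(4) $\mu_k=1+O(1/X_k)$, $\ \theta_{k+1}=1+O(K/X_k)$, and $X_{k+1}\approx X_k$.

(5) If also $X_{k+1}\ge M\hat K$, then $\omega_k+\omega_{k+1}\approx1$ and $|\theta_{k+1}-1|\lesssim K\sigma_{k+1}\omega_{k+1}/X_{k+1}$.

**Proof.** We omit the index $k$. By (3.1), $y^2/\kappa$ and $\tilde y^2/\kappa$ are at most $2/F$. Also $U=v\cdot C^{-1}v+b$ with $b\le1/F$. Hence $|p|^2\asymp|\tilde p|^2\asymp X/F$, and

$$|p-\tilde p|=b|Dg|\le2/\sqrt F\lesssim|p|/\sqrt X.$$

By (3.1) again, $p\cdot\tilde p+y\tilde y=O(K/F)$. Therefore $y\tilde y\approx-|p|^2\approx-|\tilde p|^2$, and so $\tan\psi_k\tan\psi_{k-1}\approx1$. It follows that $\sigma_{k-1}\approx\sigma$ and

$$|u||v|\asymp|p|^2/\sigma,\qquad |u|^2+|v|^2\asymp|p|^2/\sigma^2. \tag{3.5}$$

Put $d=y-\tilde y=\kappa bt$. Since $y$ and $\tilde y$ have opposite signs,

$$|d|=|y|+|\tilde y|\approx|u|^2/|y|=|p|/\sigma,\qquad |d|\approx|v|^2/|\tilde y|. \tag{3.6}$$

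Now $dt=\kappa bt^2=1-\omega\le1$. Thus $t^2\lesssim F/X$, which gives $|g|^2\approx F$ and $\omega\asymp bF$. Also $\omega(1-\omega)=d^2(g\cdot Dg)/\kappa$. This proves (1) and (2).

For (3), note that $|\tilde p\cdot g|=|\tilde yt|\le1$, whereas $|\tilde p||g|\asymp\sqrt X$. So $g$ is almost orthogonal to $\tilde p$. Since $g\cdot Dg\ge|g|^2$, the component of $Dg$ orthogonal to $\tilde p$ has length $\asymp|g|$. The angle $\phi$ between $\tilde p$ and $p=\tilde p+bDg$ therefore satisfies $\phi^2\asymp\omega^2/X$. By (3.1),

$$\cos(\psi_k+\psi_{k-1})=\frac{|p||\tilde p|+y\tilde y}{|u||v|}=\frac{|p||\tilde p|(1-\cos\phi)}{|u||v|}+O(\eta).$$

Let $\Delta_k$ be the arcsine of the last fraction. Then (3.5) gives (3).

Part (4) follows from $\rho\le1/X$, (2.5), (2.6), (3.2) and (3.4). The bound on $\theta_{k+1}$ in (5) follows from (3.4), (3.5) and $|u_k|^2\ge U_k$, together with (1) and (2) at the index $k+1$.

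It remains to treat $\omega_k+\omega_{k+1}$. The number $t_k$ has the sign of $y_k$. The number $t_{k+1}$ has the sign opposite to $\tilde y_{k+1}=\theta_{k+1}y_k$, and $\theta_{k+1}\approx1$. By (2), $\eta\le X/(M\kappa)\lesssim\sigma^2/M$, so $\eta|u_k|\lesssim|y_k|/M$. The last coordinate of the residual recurrence now gives

$$|t_k|+|t_{k+1}|=|t_k-t_{k+1}|\approx|y_k|/|u_k|^2.$$

By (3.6), both $|d_k|$ and $|d_{k+1}|$ are $\approx|u_k|^2/|y_k|$. Hence $(1-\omega_k)+(1-\omega_{k+1})\approx1$. □

If $X_k\ll\kappa\sigma_k^2$, parts (2) and (5) force $\omega_k$ to alternate between values near 0 and values near 1. The errors in $\theta_k$ matter only at the latter steps, and each such step turns the angle $\psi$ in the same direction. This limits the growth of $X_k$.

**Lemma 3.3.** For every $k$ with $r_k\ne0$,

$$X_k\lesssim1+K^2e^{\gamma K}F_0/F_k. \tag{3.7}$$

**Proof.** By (2.6) and (3.4), every step satisfies

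$$X_{j+1}\lesssim1+X_j(1+K^2/\mu_j). \tag{3.8}$$

*Case 1: $K\le K_1$, where $K_1$ is a small absolute constant.* If $\mu_j\ge1/4$, then (2.7), (3.2) and (3.4) give

$$W_{j+1}\le(1+O(K\rho_j))W_j\le\mu_j^{-\gamma K}W_j.$$

If $\mu_j<1/4$, then $\rho_j\ge1/2$ by (2.5). Thus $X_j\le2$, and (3.8) gives $W_{j+1}\lesssim1+K^2F_0/F_{j+1}$.

Start after the last step of the second kind, or at 0 if there is none. With $R=F_0/F_k$ and $\gamma K_1\le1/2$, we obtain $W_k\lesssim R^{\gamma K}+K^2R$. If $R\le K^{-4}$, then $R^{\gamma K}=O(1)$. Otherwise $R^{\gamma K}\le\sqrt R\le K^2R$. This proves (3.7).

*Case 2: $K>K_1$.* For a small absolute constant $\xi$, fixed below, put

$$\sigma'=\xi/\hat K,\qquad \sigma''=\sigma'e^{-\hat K/\xi},\qquad \bar X=\kappa(\sigma'')^2/M.$$

We claim that if $M\hat K\le X_j\le\bar X$ for $i\le j\le k$, then

$$X_k\le e^{\gamma\hat K}X_iF_i/F_k. \tag{3.9}$$

Let $T=\sum_{j=i}^k1/X_j$. Group the indices in consecutive pairs and use Lemma 3.1 and Lemma 3.2(4). This gives $T\lesssim1+\ln(F_i/F_k)$. Since $\hat K^2\bar X/\kappa\le\xi^2$, Lemma 3.2(2) gives

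$$\eta/\sigma_j\lesssim\xi/X_j,\qquad K\eta\le\xi/X_j. \tag{3.10}$$

Hence, by (2.7) and Lemma 3.2(5),

$$\ln(W_k/W_i)\lesssim\xi T+\sum_{j=i+1}^kK\sigma_j\omega_j/X_j. \tag{3.11}$$

The indices with $\sigma_j\le\sigma'$ contribute $O(\xi T)$ to the sum. Call a maximal block of consecutive indices in $[i,k]$ with $\sigma_j\ge\sigma''$ a *run* if it contains an index with $\sigma_j>\sigma'$. All remaining indices lie in runs.

By Lemma 3.2(3) and (3.10),

$$|\sigma_j-\sigma_{j-1}|\le|\pi/2-\psi_j-\psi_{j-1}|\lesssim\sigma_j/X_j.$$

A run that does not begin at $i$ must climb from below $\sigma''$ to above $\sigma'$. Its share of $T$ is therefore $\gtrsim\ln(\sigma'/\sigma'')=\hat K/\xi$. So there are at most $1+O(\xi T/\hat K)$ runs.

Inside a run, $\omega_j(1-\omega_j)=O(1/M)$. By Lemma 3.2(5), indices with $\omega_j<1/2$ alternate with indices with $\omega_j>1/2$. For the former, Lemma 3.2(2) and (3.10) give

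$$K\Delta_j\lesssim K\sigma_j\omega_j/X_j\lesssim\eta/\sigma_j\lesssim\xi/X_j.$$

For the latter, provided that $j+1$ belongs to the run, Lemma 3.2(3) gives

$$\sigma_j\omega_j/X_j\lesssim\Delta_j=\psi_{j+1}-\psi_{j-1}+\Delta_{j+1}+O(\eta).$$

The differences of the angles telescope to at most $\pi/2$. The last index of the run contributes $O(1)$ to (3.11). Using (3.10) once more, a run contributes $O(\hat K)$ plus $O(\xi)$ times its share of $T$.

Thus (3.11) is $O(\hat K+\xi T)$, with a constant independent of $\xi$. A small enough $\xi$ gives (3.9).

Now take any $k$. If $X_k<M\hat K$, then (3.7) holds because $K>K_1$. Otherwise let $[i,k]$ be the longest block on which $X_j\ge M\hat K$. Then $i\ge1$, and (3.8) gives $X_i\lesssim\hat K^3F_0/F_i$.

If $X_j\le\bar X$ throughout the block, (3.9) proves (3.7). If not, let $j$ be the first index of the block with $X_j>\bar X$. Either $j=i$ or $X_j\approx X_{j-1}$, so in both cases $\bar X\lesssim e^{\gamma\hat K}F_0/F_k$. Since $X_k\le1/\rho_k\le2\kappa\le e^{\gamma\hat K}\bar X$, (3.7) follows again. □

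**Theorem 3.4.** If $\eta\sqrt\kappa\le c$, then

$$N(\kappa,\eta,\varepsilon)\le\gamma\big[\ell+\min\{\kappa\ell,\ K^2e^{\gamma K}/\varepsilon^2\}\big].$$

**Proof.** The bound $O(\kappa\ell)$ follows from (3.2). Consider the consecutive indices with $2^{-m-1}<F_k/F_0\le2^{-m}$. By Lemma 3.3 they have $X_k\lesssim1+K^2e^{\gamma K}2^m$. By Lemma 3.1, one of every two steps has $\mu_k\le1-1/(16X_k)$. So there are $O(1+K^2e^{\gamma K}2^m)$ such indices. Summing over $0\le m\le2\log_2(1/\varepsilon)$ completes the proof. □

## 4 A concrete example

Let $0<\delta\le1$, and take

$$f(x)=\tfrac12\|x\|^2+\tfrac16x_3^3\quad(x\in R^3),\qquad C=\operatorname{diag}(1,1+\delta,\kappa). \tag{4.1}$$

The origin is a nondegenerate local minimizer, and $L=1$. Let $x$ be any point with $x_3>0$ and $\|\nabla f(x)\|\le h$ at which $\nabla f(x)$ is a positive multiple of

$$\big(1,\ 1,\ \sqrt{1+(1+\delta)^2}/\kappa\big). \tag{4.2}$$

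**Theorem 4.1.** There are absolute constants $c,\gamma>0$ with the following property. Put $K=h\kappa$, and suppose that

$$\gamma(1+K)\le K^2/\delta^2\le\kappa/\gamma. \tag{4.3}$$

Then for all

$$k\le c\min\{1/h,\ K^2e^{cK}/\delta^2\},$$

the updated residual $r_k$ and the true residual $\nabla^2f(x)s_k+\nabla f(x)$ have the same first two components, and these form a vector of norm at least $c\delta\|\nabla f(x)\|$.

**Proof.** Condition (4.3) gives $\kappa\ge\gamma^2$ and $h\sqrt\kappa\le\delta/\sqrt\gamma$. We make no change of variables. Direct evaluation of the quotient gives

$$\hat w_k=(p_k,m_ky_k),\qquad m_k=1+x_3-\frac h2\,\frac{y_k}{|u_k|}. \tag{4.4}$$

Since $x_3\le2h/\kappa$, (2.3) holds with $\eta=h$, and the lemmas of Section 3 apply. The first two components of every product are exact, so those of the two residuals both equal $g_k$. By homogeneity we may take $r_0$ to be the vector (4.2).

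From $u_k\cdot\hat w_{k-1}=0$ we get $v_k\cdot\hat w_k=(m_k-m_{k-1})y_k\tilde y_k$. Thus (3.3) reads

$$\theta_{k+1}-1=-\frac{b_{k+1}}{b_k}\cdot\frac{(m_k-m_{k-1})\,y_k\tilde y_k}{a_k}. \tag{4.5}$$

(1) *The first two steps.* We have $y_0=|p_0|\asymp1$ and $a_0\asymp b_0\asymp1$. Hence $|g_1|=O(1)$, $-t_1\asymp1$ and $b_1\asymp1/\kappa$. Since $v_0=0$, we have $\theta_1=1$, so $p_1=p_0+O(1/\kappa)$. The relation $u_1\cdot\hat w_0=0$ gives

$$y_1=-|p_0|\big(1+O(h+1/\kappa)\big).$$

Therefore $\psi_1=\pi/4+O(h+1/\kappa)$, $\ a_1\asymp U_1\asymp1$, and $m_1-m_0\asymp h$.

Let $\wedge$ denote the determinant of two plane vectors. Since $|Dg\wedge g|\le\delta|g|^2$,

$$p_0\wedge g_1=p_0\wedge g_0=-b_0\delta,\qquad p_1\wedge g_2=p_1\wedge g_1=-b_0\delta+O(\delta/\kappa). \tag{4.6}$$

In particular, $|g_1|\gtrsim\delta$. By (2.4),

$$-(g_2\cdot Dg_1+\kappa t_1t_2)=(m_1-m_0)|y_0y_1|/(a_1b_1)\asymp K.$$

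Hence $t_2=O(h+|g_2|/\kappa)$. Together with $p_1\cdot g_2=-y_1t_2$ and (4.6), this gives $|g_2|\asymp\delta$ and $\kappa t_2^2=O(\delta^2/\gamma)$.

So $F_2\asymp\delta^2$, $b_2\asymp\delta^{-2}$ and $\omega_2>1/2$. Now (4.5) gives $\theta_2-1\asymp K/\delta^2\ge1$, and (2.6) gives

$$X_2\asymp K^2/\delta^2. \tag{4.7}$$

(2) *The later steps.* We prove by induction, for $k\ge2$ in the stated range, that

$$M\hat K\le X_j\le\kappa/M,\qquad |\psi_j-\pi/4|\le\pi/12\qquad(2\le j\le k). \tag{4.8}$$

Choose $\gamma$ large in terms of $M$. Then (4.8) holds for $k=2$ by (4.3), (4.7) and Lemma 3.2(3).

Assume (4.8). By Lemma 3.2, all $\theta_j$ with $j\le k$ are positive, and $y_j$ has the sign $(-1)^j$. Thus (4.4) gives $(-1)^{j+1}(m_j-m_{j-1})\asymp h$. Also $-y_j\tilde y_j\asymp a_j$.

By parts (2) and (5) of Lemma 3.2, and since $\omega_2>1/2$, we have $b_jF_j\asymp1$ for even $j$ and $b_jF_j\asymp X_j/\kappa$ for odd $j$. So for $2\le j<k$, (4.5) yields

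$$\theta_{j+1}-1\asymp K/X_j\quad(j\text{ odd}),\qquad |\theta_{j+1}-1|\lesssim hX_j/\kappa\le K/(M^2X_j)\quad(j\text{ even}).$$

The last term in (2.7) is $O(h\sqrt{X_j})=O(K/M)$. Therefore $W_{j+1}-W_j\asymp K$ for odd $j$, and $W_{j+1}-W_j=O(K/M)$ for even $j$. For $j=k$ the increment is $O(K)$ by Lemma 3.2(4). Since $M$ is large, we conclude that

$$X_j\asymp X_2+Kj\qquad(2\le j\le k+1). \tag{4.9}$$

By (4.3), (4.7) and $Kk\le c\kappa$, the bounds on $X_j$ in (4.8) extend to $j=k+1$.

Let $c_1>0$ be a small constant. If $c$ is small enough, the range of $k$ implies $hk\le c_1$ and

$$k\le c_1X_2e^{c_1K/2}\le X_2(e^{c_1K}-1)/K.$$

Then (4.9) gives

$$\sum_{j=2}^{k+1}\Big(\frac1{X_j}+h\Big)\lesssim\frac1{X_2}+\frac1K\ln\Big(1+\frac{Kk}{X_2}\Big)+hk\lesssim\frac1\gamma+c_1. \tag{4.10}$$

By Lemma 3.2(3), $|\psi_j-\pi/4|\le|\psi_{j-1}-\pi/4|+O(1/X_j+h)$. So (4.10) extends the bound on the angles to $j=k+1$, and the induction is complete.

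Finally, Lemma 3.2(1), Lemma 3.2(4) and (4.10) give $|g_k|^2\asymp F_k\asymp F_2\asymp\delta^2$ for $k\ge2$ in the stated range. □

**Theorem 4.2.** If $\kappa\ge2$, $\eta\sqrt\kappa\le c$ and $\varepsilon\le c$, then both inequalities in (1.2) hold.

**Proof.** The upper bound is Theorem 3.4.

For the term $\ell$, use the sharpness of the Chebyshev bound [16]. For each $k$ there is a quadratic problem with spectrum in $[1,2]$ on which the $k$-th relative energy error of CG equals $1/T_k(3)\ge6^{-k}$, where $T_k$ is the Chebyshev polynomial. The errors decrease monotonically and the quotients are exact. Hence $N\gtrsim\ell$.

For the other term, apply Theorem 4.1 with $h=\eta$ and with $\kappa/2$ in place of $\kappa$. Assumptions 1 and 2 then hold. Take $\delta=\gamma'\max\{\varepsilon,\eta\sqrt\kappa\}$, with a large absolute constant $\gamma'$.

Then $\delta\le1$, the right inequality of (4.3) holds, and the residual bound of Theorem 4.1 exceeds the tolerance. Moreover,

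$$K^2/\delta^2\asymp\min\{\kappa,K^2/\varepsilon^2\}.$$

If the left inequality of (4.3) holds, Theorem 4.1 gives the required bound. If it fails, then $K=O(1)$ and $\min\{\kappa,K^2/\varepsilon^2\}=O(1)$. The term in question is then $O(1)$ and is covered by $\ell$. □

**Corollary 4.3.** Let $\kappa$ be sufficiently large, and let $\gamma$ be a large absolute constant.

(1) For (4.1) with $\delta=1$ and $h=\gamma\ln\kappa/\kappa$, both residuals stay above $c\|\nabla f(x)\|$ for $c\kappa/\ln\kappa$ subiterations.

(2) For every $0<h\le1/\kappa$, take $\delta=h\sqrt{\gamma\kappa}$ and choose $x$ with $\|\nabla f(x)\|=h$. Then both residuals stay above $\|\nabla f(x)\|^2$ for $c\kappa$ subiterations.

**Proof.** Both choices satisfy (4.3). In (1), $e^{cK}\ge\kappa$. In (2), $K^2/\delta^2=\kappa/\gamma$, $\ 1/h\ge\kappa$, and $c\delta>h$. Apply Theorem 4.1. □

**Remark.** The number $N$ is nondecreasing in $\eta$. So, under the hypotheses of Theorem 4.2, $N\gtrsim\kappa/\ln\kappa$ whenever $K\ge\gamma\ln\kappa$. For fixed $\varepsilon$ and $K\ge\gamma$, it follows that $\ln N$ has the order $\min\{K,\ln\kappa\}$, with constants depending on $\varepsilon$.

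## 5 Comparison of efficiencies

Formula (2.1) enforces conjugacy of successive directions, and formulas of this kind are recommended when the preconditioner varies [17]. We now show that its uninterrupted use causes the exponential growth. Both theorems below are under Assumptions 1 and 2, with the stopping criterion of Definition 2.1.

**Theorem 5.1.** Replace (2.1) by the Fletcher–Reeves coefficient $\beta_k=z_k^Tr_k/z_{k-1}^Tr_{k-1}$. If $\eta\sqrt\kappa\,\ell\le c$, then $O(\ell+K\ell^2)$ subiterations suffice.

**Proof.** Now $\theta_k=1$. Put $H_k=u_k\cdot\hat w_{k-1}/b_k$. From $\hat w_k=a_k(r_k-r_{k+1})$ and (2.4) we get $H_1=0$ and $H_{k+1}=u_{k-1}\cdot\hat w_k/b_k$. With $S_k=|u_k|^2+|u_{k-1}|^2$, it follows that

$$|H_{k+1}-H_k|\le\eta S_k/b_k,\qquad \kappa b_k\ge|u_k-u_{k-1}|^2\ge(1-\eta)S_k-2|H_k|b_k.$$

Fix $\bar k\le1/(6\eta)$. By induction, $|H_k|\le6Kk\le\kappa$ and $S_k\le6\kappa b_k$ for $1\le k\le\bar k$. Also $|u_0|^2\le\kappa b_0$. Thus $\rho_k\ge1/(6\kappa)$, and (2.5) gives $\mu_k\le1-\rho_k/2$.

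By (2.7), $W_{k+1}\le(1+O(\eta))W_k$. Hence $X_k=O(1)$, and by (2.6),

$$U_k=\sum_{j\le k}b_j\lesssim1/F_k.$$

Suppose that $i+2m\le\bar k$ and $F_{i+2m}\ge F_i/2$. For $j=i+1,i+3,\dots,i+2m-1$, let $\alpha_j=\min\{|u_{j-1}|^2,|u_j|^2\}$. By Lemma 2.3, either $\alpha_j\lesssim1/F_i$, or $|u_j\cdot u_{j-1}|\ge\frac12|u_j||u_{j-1}|$. In the second case $\alpha_j\lesssim|H_j|b_j$. Therefore

$$\sum_j\alpha_j\lesssim(m+K\bar k)/F_i,\qquad \sum_j\frac1{\alpha_j}\le\sum_{k=i}^{i+2m-1}\rho_kF_k\le2F_i.$$

The Cauchy–Schwarz inequality gives $m^2\lesssim m+K\bar k$. So, up to the index $\bar k$, the quantity $F$ is halved every $O(1+\sqrt{K\bar k})$ steps.

Only $O(\ell)$ halvings are needed, and $\bar k=\lceil\gamma(\ell+K\ell^2)\rceil$ allows for them. The hypothesis ensures that this $\bar k$ is at most $1/(6\eta)$. □

**Theorem 5.2.** Use (2.1) for odd $k$, and set $\beta_k=0$ for even $k$. If $\eta\le c$, then $O(\ell)$ subiterations suffice, for every $\kappa$. The true residual differs from $r_k$ by $O(\eta)\|r_0\|_{A^{-1}}$ in the $A^{-1}$-norm.

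**Proof.** By (2.5), $\mu_j\le1-\rho_j/2+O(\eta^2)$ for all $j$.

Let $k$ be even. Then $v_k=0$, so $X_k\le1$. Since $u_{k+1}\cdot\hat w_k=0$, the derivation of (3.3) gives $\theta_{k+1}=1$. Thus $X_{k+1}\le3$ by (2.6). By Lemma 2.3, one of $\rho_k,\rho_{k+1}$ is at least $1/24$. Hence $F_{k+2}\le\frac{49}{50}F_k$ for small $\eta$.

The difference between the two residuals is $\sum_{j<k}E_j/a_j$. Its norm is at most $2\eta\sum_j\sqrt{F_j}\lesssim\eta\sqrt{F_0}$. □

On the example of Corollary 4.3(1), with a small fixed tolerance and large $\kappa$, the counts are as follows.

| Inner iteration | Subiterations |
|---|---|
| PCG with exact products | at most 3 |
| PCG$_d$ of ref. [4] | at least $c\kappa/\ln\kappa$ |
| PCG$_d$ with the Fletcher–Reeves coefficient | $O(\ln\kappa)$ |
| PCG$_d$ restarted every two steps | $O(1)$ |

## 6 Conclusion

The efficiency theorems of ref. [4] concern preconditioners that become exact, and our results leave them unchanged. What we have determined is how far their treatment of difference quotients extends to a preconditioner with one outlying eigenvalue.

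For small $\eta\sqrt\kappa$ and $\varepsilon$, the worst-case extra cost is $(K/\varepsilon)^2e^{\Theta(K)}$ subiterations until it saturates near $\kappa$. In particular, the rule $h\le\|\nabla f(x)\|$ does not give a count independent of the outlier, however close $x$ is to the solution. The loss comes from the unrestarted coefficient (2.1), and Section 5 gives two remedies.

The bounds (1.2) do not identify the constant in the exponent, and they leave logarithmic factors open at saturation. The upper bounds have been proved only for a single outlier.
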